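\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{{\mathbb{R}^d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title[A short proof of explicit bounds for the empirical measure]
{The empirical measure in expected Wasserstein distance:
a short proof of Fournier's explicit bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short and self-contained proof of Fournier's explicit bounds for the mean transport cost
between a probability measure on $\mathbb{R}^d$ and its empirical measure. A single coupling, averaged
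over the sample, handles all norms, exponents and dimensions. It also gives smaller constants.
\end{abstract}

\subjclass[2020]{60F25, 65C05}
\keywords{Empirical measure, Optimal transportation, Explicit constants, Maximal coupling}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_N$ be independent points of $\rd$ with common law $\mu$, and let
$\mu_N=N^{-1}\sum_{i=1}^N\delta_{X_i}$. Given a norm $|\cdot|$ and exponents $p,q>0$, write
$$
\cT_p(\mu,\nu)=\inf_\xi\int_{\rd\times\rd}|y-z|^p\,\xi(\dd y,\dd z)
\qquad\hbox{and}\qquad
\cM_q(\mu)=\int_\rd|y|^q\,\mu(\dd y),
$$
where $\xi$ ranges over the couplings of $\mu$ and $\nu$.

\vip

The size of $\E[\cT_p(\mu_N,\mu)]$ has been studied since Dudley \cite{d} and
Ajtai-Koml\'os-Tusn\'ady \cite{akt}. After Boissard-Le Gouic \cite{blg} and
Dereich-Scheutzow-Schottstedt \cite{dss}, Fournier-Guillin \cite{fg} bounded it, for $q$ large enough,
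by a constant times $[\cM_q(\mu)]^{p/q}$ times $N^{-1/2}$, $N^{-1/2}\log(1+N)$ or $N^{-p/d}$,
according to whether $p>d/2$, $p=d/2$ or $p<d/2$. Fournier \cite{f} then obtained small explicit values
for the constant. His result, recalled below as Theorem \ref{F}, is the subject of this note.

\vip

The only proof of it that we know is the original one, which cuts $\rd$ into shells and each shell into
nested cells. The conditional laws of $\mu$ and $\mu_N$ are coupled recursively inside each shell, and the
cost is unfolded through several inductions. A second coupling balances the masses of the shells.
Conditional binomial laws and a summation by parts then give two competing bounds, and the three regimes
are treated one after the other. Gluing couplings of conditional laws across shells is also the route
of \cite{dss,fg}, of Lei \cite{l}, of Staudt-Hundrieser \cite{sh} and of Junn\'e \cite{j}. Lighter
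multiscale inequalities exist, see \cite[Lemmas 5 and 6]{fg}, Weed-Bach \cite[Proposition 1]{wb} and
Pag\`es-Panloup \cite[Proposition 2.2]{pp}, but their weights are either unspecified or larger than those
used here.

\vip

We keep the shells and the cells, but we never condition. The shells are simply the coarsest level of one
hierarchy of partitions of $\rd$. There is a coupling of $\mu_N$ and $\mu$ under which each cell of this
hierarchy exports only its excess mass, and we average it over the sample \emph{before} looking at its
cost. This produces two random variables $Y,Z$, both of law $\mu$, such that
$$
\E[\cT_p(\mu_N,\mu)]\le\E[|Y-Z|^p]
\qquad\hbox{and}\qquad
\PP(Y\in C,\,Z\notin C)\le\sqrt{\frac{\mu(C)}{4N}}\quad\hbox{for every cell $C$.}
$$
The sample plays no further role. A pointwise bound on $|Y-Z|$, the fact that a concave function lies
above its chords, and a geometric series then settle the three regimes together.

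\vip

Several ingredients are borrowed. The coupling of Lemma \ref{greedy} is the classical optimal plan for a
tree metric, see Evans-Matsen \cite{em} and Kloeckner \cite[Lemma 3.1]{k}. Shells are used in
\cite{blg,dss,fg}, and the level at which two coupled points separate is used in \cite{dss}.
Lemma \ref{part} is \cite[Lemma 11]{f}, where it is deduced from Le Gouic \cite{lg}. The inequalities of
Lemma \ref{chord} with $\alpha\le\beta$ and the ratio between consecutive radii come from \cite{f}.
Our contribution is the direct argument linking these ingredients. All of them are proved below.

\section{Main results}

\subsection{Notation}
The norm and the exponent $p>0$ are fixed, and $B$ is the open unit ball. We set
$$
\gamma=\min\Big\{\frac12,\frac pd\Big\},\qquad s=\frac p{1-\gamma},\qquad \e_p=\max\{2^{-1},2^{-p}\}.
$$
Thus $s=2p$ if $p\ge d/2$, and $s=dp/(d-p)$ if $p<d/2$. We write $\log_+x=\max\{\log x,0\}$ and,
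for $x>0$ and $q>s$,
$$
H(x,s,q)=\Big(x\frac{q-s}{s}+(1+x)\Big(\frac qs\Big)^{q/(q-s)}\Big)^{s/q}\frac q{q-s}.
$$

\subsection{Covering the ball}
Let $N_\e$ be the least number of open balls of radius $\e$, centered in $B$, that cover $B$, and let
$K=\sup_{\e\in(0,1]}\e^dN_\e$. We call a triple $(A,D,r)$ \emph{admissible} in the following two cases:

\vip
(a) $|\cdot|$ is the maximum norm and $(A,D,r)=(1,2,2)$;

(b) $|\cdot|$ is any norm, $r\ge2$, $A=2^{-d}K$ and $D=4r/(r-1)$.
\vip

\noindent To such a triple we attach the numbers
$$
\Lambda=\Big(\frac D2\Big)^p\Big(\frac{Ar^d}4\Big)^\gamma
\qquad\hbox{and}\qquad T=\sqrt{\frac{4N}{Ar^d}}.
$$

\subsection{Main result}

\begin{thm}[Fournier]\label{F}
Let $(A,D,r)$ be admissible and let $q>s$. For every probability measure $\mu$ on $\rd$ and every $N\ge1$,
$$
\E[\cT_p(\mu_N,\mu)]\le 2^p\frac{\kappa}{N^\gamma}[\cM_q(\mu)]^{p/q}\,
H\Big(\frac{2^{1-2\gamma}\e_p}{\kappa},s,q\Big),
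$$
where $\kappa=\Lambda c_*$ and
$$
c_*=\begin{cases}
\dfrac1{1-r^{d/2-p}}&\hbox{if $p>d/2$,}\\[10pt]
\dfrac{\log_+((1-r^{-p})T)}{p\log r}+\dfrac1{1-r^{-p}}&\hbox{if $p=d/2$,}\\[10pt]
\dfrac{(1-r^{-d/2})^{1-2p/d}}{1-r^{p-d/2}}&\hbox{if $p<d/2$.}
\end{cases}
$$
\end{thm}

This contains the whole of \cite[Theorem 1]{f}. In case (a), we have
$\Lambda=2^{(d-2)\gamma}$ and $T=2^{1-d/2}\sqrt N$, so that $\kappa$ is the constant denoted there by
$\kappa^{(\infty)}_{d,p}$, or by $\kappa^{(\infty)}_{d,p,N}$ if $p=d/2$. In case (b), we have
$$
\Lambda=\Big(\frac{2r}{r-1}\Big)^p\Big(\frac{Kr^d}{2^{d+2}}\Big)^\gamma
\qquad\hbox{and}\qquad T=2^{1+d/2}r^{-d/2}\sqrt{\frac NK}.
$$
For the norm $|x|_m=(\sum_i|x_i|^m)^{1/m}$, the number $\kappa$ is then the constant
$\kappa^{(m)}_{d,p,r}$, or $\kappa^{(m)}_{d,p,N,r}$, of \cite{f}, and one takes the $r\ge2$ that
minimizes it. What we actually prove is the following stronger bound.

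\begin{thm}\label{main}
Under the assumptions of Theorem \ref{F},
$$
\E[\cT_p(\mu_N,\mu)]\le 2^p\frac{\lambda}{N^\gamma}[\cM_q(\mu)]^{p/q}
\Big(1+\frac{4^{-\gamma}}\lambda\Big)^{s/q}\Big(\frac qs\Big)^{s/(q-s)}\frac q{q-s},
$$
where $\lambda=\Lambda c$ and
$$
c=\frac{1-r^{-\max\{p,d/2\}}}{1-r^{-|p-d/2|}}\quad\hbox{if $p\ne d/2$,}
\qquad\quad
c=1+\frac{1-r^{-p}}{p\log r}\log_+T\quad\hbox{if $p=d/2$.}
$$
\end{thm}

\subsection{Comments and numerical values}
When $\mu$ is carried by a ball of diameter $1$, centering this ball and letting $q\to\infty$ turns the
two bounds into $\kappa N^{-\gamma}$ and $\lambda N^{-\gamma}$. Here are the constants, rounded up, for the
maximum norm and $p=1$ (with $N\ge4$ if $d=2$).

\vip
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 &$d=1$&$d=2$&$d=3$&$d=4$&$d=5$&$d=6$\\\hline
$\kappa$&$2.42$&$1+0.73\log N$&$3.72$&$2.45$&$2.09$&$1.94$\\\hline
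$\lambda$&$1.21$&$1+0.37\log N$&$2.79$&$2.13$&$1.94$&$1.86$\\\hline
\end{tabular}
\end{center}
\vip

For the maximum norm and any fixed $p$, both constants tend to $2^p$ as $d\to\infty$, and this limit cannot
be lowered. Indeed, take $\mu$ uniform on $\{0,1\}^d$ and $N=\lfloor2^d/d\rfloor$. The sample misses at
least a fraction $1-1/d$ of the vertices, so that $\cT_p(\mu_N,\mu)\ge1-1/d$, while $N^{p/d}\to2^p$.

\subsection{Moments of low order}
The second theorem of \cite{f} follows from the same estimates.

\begin{thm}\label{low}
Consider the maximum norm, let $q\in(p,s)$ and put $\delta=1-p/q$. For every $\mu$, every $N\ge1$ and
every $a>1$,
$$
\E[\cT_p(\mu_N,\mu)]\le2^p\frac{[\cM_q(\mu)]^{p/q}}{N^\delta}
\Big[4^{-\delta}+2^{(d-2)\delta}\frac{1-2^{-p}}{1-2^{d\delta-p}}\Big]h(a),
$$
where $h(a)=a^p/(a^{p-q/2}-1)+a^p/(1-a^{p-q})$.
\end{thm}

This implies \cite[Theorem 2]{f}, because $4^{-\delta}\le\e_p2^{2p/q-1}$ and
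$2^{(d-2)\delta}\le(2^{d-1}/(2^{d/2}-1))^{2\delta}$.

\subsection{Plan}
Section \ref{scoup} builds the pair $(Y,Z)$, and Section \ref{sgen} bounds its cost. The resulting series is
estimated in Section \ref{sser}. Theorems \ref{main} and \ref{F} are deduced in Section \ref{sconc}, and
Theorem \ref{low} in Section \ref{slow}.

\section{One coupling for all the cells}\label{scoup}

In this section, $\cP_0,\dots,\cP_k$ are countable Borel partitions of $\rd$, each refining the previous
one. A \emph{cell} is an element of any of them.

\begin{lem}\label{greedy}
Any two finite measures $\nu,\sigma$ of equal mass have a coupling $\xi$ such that
$\xi(C\times C^c)\le(\nu(C)-\sigma(C))_+$ for every cell $C$.
\end{lem}

\begin{proof}
First match as much mass as possible inside the finest cells: with $0/0=0$, put
$$
\eta=\sum_{C\in\cP_k}\frac{\nu|_C\otimes\sigma|_C}{\nu(C)\lor\sigma(C)}.
$$
Subtracting the marginals of $\eta$ from $\nu$ and $\sigma$ leaves nonnegative measures $\nu'$ and
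$\sigma'$. Both have lost the mass $\nu(C)\land\sigma(C)$ in each $C\in\cP_k$. Hence $\nu'-\sigma'$ and
$\nu-\sigma$ agree on every cell, and on $\rd$.

By induction on $k$, let $\xi'$ be a coupling of $\nu'$ and $\sigma'$ with the required property for
$\cP_0,\dots,\cP_{k-1}$; if $k=0$, take $\xi'=\nu'\otimes\sigma'/\nu'(\rd)$. Then $\xi=\eta+\xi'$ couples
$\nu$ and $\sigma$, and $\xi(C\times C^c)=\xi'(C\times C^c)$ for every cell $C$. This is at most $\nu'(C)$
if $C\in\cP_k$, and at most $(\nu'(C)-\sigma'(C))_+$ otherwise. In both cases the bound equals
$(\nu(C)-\sigma(C))_+$.
\end{proof}

\begin{lem}\label{pair}
There are random variables $Y,Z$, both of law $\mu$, such that $\E[\cT_p(\mu_N,\mu)]\le\E[|Y-Z|^p]$ and,
for every cell $C$,
\begin{equation}\label{sep}
\PP(Y\in C,\,Z\notin C)=\PP(Z\in C,\,Y\notin C)\le\mu(C)\land\sqrt{\frac{\mu(C)}{4N}}.
\end{equation}
\end{lem}

\begin{proof}
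Let $\xi$ be the coupling of $\mu_N$ and $\mu$ built above. It is given by explicit formulas, and so
depends measurably on the sample. Let $(Y,Z)$ have law $\E[\xi]$. Both marginals equal $\mu$, and
$\E[|Y-Z|^p]$ is the mean cost of $\xi$, which is at least $\E[\cT_p(\mu_N,\mu)]$. The two probabilities in
\eqref{sep} are both equal to $\mu(C)-\PP(Y\in C,\,Z\in C)\le\mu(C)$. Since $\mu_N(C)-\mu(C)$ is centered
with variance at most $\mu(C)/N$, the first of them is also at most
\[
\E[(\mu_N(C)-\mu(C))_+]=\tfrac12\E[|\mu_N(C)-\mu(C)|]\le\sqrt{\mu(C)/(4N)}.\qedhere
\]
\end{proof}

\section{A general estimate}\label{sgen}

From now on, $(A,D,r)$ is an admissible triple.

\begin{lem}\label{part}
For every $k\ge1$, there are Borel partitions $\cQ_0=\{B\},\cQ_1,\dots,\cQ_k$ of $B$, each refining the
previous one, such that the elements of $\cQ_\ell$ have diameter at most $Dr^{-\ell}$ and, if $\ell\ge1$,
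there are at most $Ar^{d\ell}$ of them.
\end{lem}

\begin{proof}
The ball $B$ has diameter $2\le D$. Let $1\le\ell\le k$. In case (a), cut $B$ into $2^{d\ell}$ dyadic cubes
of side $2^{1-\ell}$. In case (b), since $2r^{-\ell}\le1$, we can cover $B$ by at most $Ar^{d\ell}$ balls of
radius $2r^{-\ell}$ centered in $B$. Let $f_\ell:B\to B$ send each point to the center of the first of these
balls that contains it, and let $\cQ_\ell$ consist of the fibers of $g_\ell=f_\ell\circ\dots\circ f_k$.
These partitions are nested and have the right cardinalities. The bound on the diameters follows from
$|g_\ell(x)-x|\le\sum_{j\ge\ell}2r^{-j}=Dr^{-\ell}/2$.
\end{proof}

\begin{prop}\label{gen}
Let $0<R_0<R_1<\cdots$ tend to infinity. Put $G_0=R_0B$, $G_n=R_nB\setminus R_{n-1}B$ for $n\ge1$, and
$\pi_n=\mu(G_n)$. Then
\begin{align*}
\E[\cT_p(\mu_N,\mu)]\le{}&\sum_{n\ge0}(DR_n)^p(1-r^{-p})\sum_{\ell\ge0}r^{-p\ell}
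\Big(\pi_n\land\sqrt{\frac{Ar^{d(\ell+1)}\pi_n}{4N}}\Big)\\
&+\sum_{n\ge1}(2R_n)^p\Big(\pi_n\land\sqrt{\frac{\pi_n}{4N}}\Big).
\end{align*}
\end{prop}

\begin{proof}
Choose $k\ge1$ with $Ar^{dk}\ge4N$, and apply Lemma \ref{pair} to the partitions
$$
\cP_\ell=\{G_n\cap R_nF:\ n\ge0,\ F\in\cQ_\ell\},\qquad\ell=0,\dots,k.
$$
The cells of $\cP_0$ are the shells $G_n$. Let $L$ be the largest $\ell\le k$ such that $Y$ and $Z$ lie in
the same cell of $\cP_\ell$, with $L=0$ if there is none.

Suppose that $Y\in G_n$ and $Z\in G_{n'}$. If $n'\le n$, both points lie in $R_nF$ for some $F\in\cQ_L$,
so that $|Y-Z|\le DR_nr^{-L}$. If $n'>n$, then $|Y-Z|\le2R_{n'}$. Therefore
$$
|Y-Z|^p\le\sum_{n\ge0}(DR_n)^pr^{-pL}\ind_{\{Y\in G_n\}}
+\sum_{n\ge1}(2R_n)^p\ind_{\{Z\in G_n,\,Y\notin G_n\}}.
$$
We take expectations. The second sum is handled by \eqref{sep}. For the first one, we write
$r^{-pL}=(1-r^{-p})\sum_{\ell\ge0}r^{-p\ell}\ind_{\{L\le\ell\}}$, and it remains to see that
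$$
\PP(Y\in G_n,\,L\le\ell)\le\pi_n\land\sqrt{\frac{Ar^{d(\ell+1)}\pi_n}{4N}}.
$$
The bound by $\pi_n$ is clear. It suffices when $\ell\ge k$, because the square root is then at least
$\sqrt{\pi_n}\ge\pi_n$. When $\ell<k$, the event means that $Y\in C$ and $Z\notin C$ for some cell
$C\subset G_n$ of $\cP_{\ell+1}$. There are at most $Ar^{d(\ell+1)}$ such cells and their masses add up to
$\pi_n$, so \eqref{sep} and the Cauchy-Schwarz inequality give the claim.
\end{proof}

\section{A piecewise affine series}\label{sser}

\begin{lem}\label{chord}
For $a>1$ and $\alpha,\beta,t>0$, let
$S_{a,\alpha,\beta}(t)=(1-a^{-\alpha})\sum_{\ell\ge0}a^{-\alpha\ell}\,(1\land(ta^{\beta\ell}))$. Then
$$
S_{a,\alpha,\beta}(t)\le\begin{cases}
\dfrac{1-a^{-\max\{\alpha,\beta\}}}{1-a^{-|\alpha-\beta|}}\;t^{\min\{1,\alpha/\beta\}}
&\hbox{if $\alpha\ne\beta$,}\\[10pt]
\Big(1+\dfrac{1-a^{-\alpha}}{\alpha\log a}\log_+\dfrac1t\Big)\,t&\hbox{if $\alpha=\beta$.}
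\end{cases}
$$
\end{lem}

\begin{proof}
For $t\ge1$, the left side equals $1$ and the right side is at least $1$. Put $u=a^{-\alpha}$ and
$v=a^{-\beta}$. The left side is affine on each interval $[v^{j+1},v^j]$, $j\ge0$, and the right side is
concave on $(0,1]$. It is thus enough to compare them at $t=v^j$, where
$$
S_{a,\alpha,\beta}(v^j)=u^j+(1-u)\sum_{\ell=0}^{j-1}u^\ell v^{j-\ell}.
$$
If $u=v$, this is $(1+(1-u)j)v^j$, and equality holds. If $u\ne v$, this is
$$
\frac{(1-v)u^{j+1}-(1-u)v^{j+1}}{u-v}\le\frac{1-(u\land v)}{1-(u\land v)/(u\lor v)}\,(u\lor v)^j,
$$
where we dropped the negative term. The last expression is the announced bound at $t=v^j$.
\end{proof}

\section{Conclusion for all norms}\label{sconc}

\begin{proof}[Proof of Theorem \ref{main}]
We start from Proposition \ref{gen}, in which the shells with $\pi_n=0$ contribute nothing. Put
$t_n=1/(T\sqrt{\pi_n})$, so that $1/t_n\le T$. By Lemma \ref{chord}, the $n$-th term of the first sum is
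$$
(DR_n)^p\,\pi_n\,S_{r,p,d/2}(t_n)\le(DR_n)^p\,\pi_n\,c\,t_n^{2\gamma}
=2^p\frac\lambda{N^\gamma}R_n^p\pi_n^{1-\gamma}.
$$
In the second sum, we bound the minimum by the weighted geometric mean
$\pi_n^{1-2\gamma}(\pi_n/(4N))^{\gamma}$. With $x=4^{-\gamma}/\lambda$, and since $1-\gamma=p/s$, we obtain
\begin{equation}\label{shells}
\E[\cT_p(\mu_N,\mu)]\le2^p\frac\lambda{N^\gamma}\Big[R_0^p+(1+x)\sum_{n\ge1}R_n^p\pi_n^{p/s}\Big].
\end{equation}

The theorem is trivial if $\cM_q(\mu)$ is zero or infinite. Otherwise, both of its sides are homogeneous of
degree $p$ under dilations, and we may assume that $\cM_q(\mu)=1$. Set
$$
\rho=q/s>1,\qquad b=\rho^{1/(\rho-1)}>1,\qquad R_n^p=(1+x)^{1/\rho}\,b^{n+1}.
$$
For $n\ge1$, Markov's inequality gives $\pi_n\le R_{n-1}^{-q}$, that is, $(1+x)\pi_n^{p/s}\le b^{-n\rho}$.
As $b^{1-\rho}=1/\rho$, the bracket in \eqref{shells} is at most
\[
\sum_{n\ge0}R_n^p\,b^{-n\rho}=R_0^p\sum_{n\ge0}\rho^{-n}
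=(1+x)^{s/q}\Big(\frac qs\Big)^{s/(q-s)}\frac q{q-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{F}]
We first check that $c\le c_*$. The ratio $c/c_*$ equals $1-r^{-p}$ if $p>d/2$, and $(1-r^{-d/2})^{2p/d}$
if $p<d/2$. If $p=d/2$, put $u=r^{-p}$. We have $1-u\le p\log r$ and, since $-\log(1-u)\le u/(1-u)$, also
$\log_+T\le\log_+((1-u)T)+u/(1-u)$. Hence
$$
c\le1+\frac{\log_+((1-u)T)}{p\log r}+\frac u{1-u}=c_*.
$$
Thus $\lambda\le\kappa$. The bound of Theorem \ref{main} depends on $\lambda$ through the increasing function
$\lambda^{1-s/q}(\lambda+4^{-\gamma})^{s/q}$, so it remains true with $\kappa$ in place of $\lambda$.
Finally, $y=2^{1-2\gamma}\e_p/\kappa$ is at least $4^{-\gamma}/\kappa$, and dropping the first term in the
definition of $H$ shows that
\[
(1+y)^{s/q}\Big(\frac qs\Big)^{s/(q-s)}\frac q{q-s}\le H(y,s,q).\qedhere
\]
\end{proof}

\section{Moments of low order}\label{slow}

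\begin{proof}[Proof of Theorem \ref{low}]
The condition $q<s$ means that $\delta<\gamma$, so that $q-p<q/2$ and $d\delta<p$. Assume again that
$\cM_q(\mu)=1$, and take $R_n=R_0a^n$. For any $w>0$, the bound $\pi_n\le R_{n-1}^{-q}$ and
Lemma \ref{chord} give
\begin{align*}
\sum_{n\ge1}R_n^p\,(\pi_n\land\sqrt{w\pi_n})
&\le\frac{a^pR_0^{p-q}}{1-a^{p-q}}\,S_{a,q-p,q/2}\Big(\sqrt{wR_0^q}\Big)\\
&\le\frac{a^p(1-a^{-q/2})}{(1-a^{p-q})(1-a^{q/2-p})}\,w^\delta=h(a)\,w^\delta.
\end{align*}
We use this in Proposition \ref{gen}, where $(A,D,r)=(1,2,2)$, with $w=1/(4N)$ and with
$w=2^{d(\ell+1)}/(4N)$. The term $n=0$ is at most $(2R_0)^p$, whence
$$
\E[\cT_p(\mu_N,\mu)]\le(2R_0)^p+\frac{2^ph(a)}{(4N)^\delta}
\Big[1+(1-2^{-p})\sum_{\ell\ge0}2^{-p\ell}2^{d\delta(\ell+1)}\Big].
$$
It remains to sum the geometric series and to let $R_0\to0$.
\end{proof}

\end{document}
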